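# A sharp observation-rate threshold for post-imputation inference with Gaussian peptides under no self-censoring

Claude

*Autonomous unpublished manuscript*

**Abstract.** The augmented doubly robust estimator of Moon, Du, Lei and Roeder imputes each peptide from the others, and assumes that those peptides do not affect whether it is detected. With fully observed auxiliary variables, this assumption can be removed without raising the efficiency bound. We determine the cost of removing it when the auxiliary peptides are themselves incomplete and only no self-censoring is assumed. Consider Gaussian noise with covariance eigenvalues in $[1,K]$, at a law where each of $p$ peptides is observed independently with probability $\delta$. The semiparametric efficiency bound is bounded over all dimensions and covariances if and only if $\delta>\{(K-1)/(K+1)\}^2$. Above this threshold we find its exact worst-case excess over the full-data variance. Below it, the worst case is exponential in $p$. The same threshold governs finite samples in a conditional Gaussian model with known covariance and a bounded mean function. Above it, mean squared error $O(1/n)$ is attainable in every dimension. Below it, polynomially many peptides suffice to make uniformly consistent estimation impossible.

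**Keywords:** proteomic data, post-imputation inference, no self-censoring, efficiency bound, minimax lower bound.

## 1 Introduction

A mass spectrometry experiment measures many peptides and misses a substantial fraction of them in every sample. Because abundances are correlated, the recorded peptides carry information about the missing ones. Moon et al. (2024) use this information to regress a peptide on low-dimensional covariates $W$. Their estimator $\hat\beta_{UW}$ combines an outcome model based on $W$ and the other peptides $U$ with a propensity model based on $W$ alone.

The omission of $U$ from the propensity is the assumption they single out as essential. One would like to remove it, since the detection of one peptide may respond to the abundance of others. If $U$ were always observed, classical theory would allow this at no cost in the efficiency bound. In proteomics, however, every auxiliary variable is also an incomplete outcome. Correcting the first peptide requires its regression on the others. Their missing entries must then be corrected in turn, and so on.

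In this paper we determine when this cascade is stable. Suppose the noise is Gaussian with covariance eigenvalues in $[1,K]$, and each peptide is recorded independently with probability $\delta$. In the worst case, each generation of corrections is amplified in mean square by
$$\frac{1-\delta}{\delta}\cdot\frac{(K-1)^2}{4K}.$$
This factor equals one at
$$\delta_*(K)=\Big(\frac{K-1}{K+1}\Big)^2 .$$
We prove three results.

1. For $\delta>\delta_*$, the efficiency bound is dimension-free, and we compute its exact worst-case excess over the full-data variance (Theorem 2.3).
2. For $\delta<\delta_*$, the bound can be exponential in the number of peptides. Randomly rotated factor models are examples (Theorems 2.3 and 2.4). At the same laws, the variance of the oracle $\hat\beta_{UW}$ stays bounded.
3. The transition applies to all estimators in a conditional Gaussian model with known covariance and bounded mean function. Above $\delta_*$, root-$n$ estimation is possible in every dimension (Theorem 3.1). Below $\delta_*$, with $p$ polynomial in $n$, an effect of fixed size can be undetectable (Theorem 3.2).

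**Other related works.** The no self-censoring model is due to Shpitser (2016) and Sadinle and Reiter (2017). It is identified and places no restriction on the observed law. The closest work is Malinsky, Shpitser and Tchetgen Tchetgen (2022), who develop its semiparametric theory for a fixed number of variables. They assume a positive lower bound on the probability of a complete case, which here is $\delta^p$. We show exactly when, for Gaussian data with a given condition number, an exponential cost can be avoided.

Our pseudo-outcome (2) is the RAY function of Xu et al. (2025), specialized to independent missingness indicators. They introduce it to approximate the efficient estimator under missingness completely at random, a problem also studied by Berrett (2024). We show that it is exactly efficient in the larger model, and we determine its worst-case Gaussian variance. Its weights invert an erasure channel, as in population recovery (Polyanskiy, Suresh and Wu, 2017).

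Robins and Ritov (1997) obtain impossibility results from unsmooth nuisance functions. Ma et al. (2024) obtain lower bounds under contamination by arbitrary missingness mechanisms. The constant $\delta_*$ is familiar from Wielandt's inequality as a bound on squared canonical correlations (Eaton, 1976).

Section 2 derives the efficiency bound and its threshold. Section 3 treats finite samples, and Section 4 discusses the limits of the results. All proofs are in Appendix A.

## 2 Method

### 2.1 Background

A sample consists of covariates $W\in\mathbb R^q$, abundances $Y\in\mathbb R^p$ and indicators $C\in\{0,1\}^p$. With $S=\{j:C_j=1\}$, we observe $n$ independent copies of $O=(W,C,Y_S)$. Throughout, $\|W\|\le1$ and $Q=\mathbb E[WW^T]$ is invertible. The target is the least squares coefficient of the first peptide,
$$\beta=Q^{-1}\mathbb E[WY_1].$$

Parts (a) and (b) of Assumption 2.1 in Moon et al. (2024) require
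$$\text{(A)}\quad C_j\perp Y_j\mid (W,U),\qquad\quad \text{(B)}\quad \mathbb P(C_j=1\mid W,U)=\mathbb P(C_j=1\mid W).$$
When $U$ is observed, their asymptotic variance $\Sigma_{UW}$ is also the efficiency bound under (A) alone, evaluated at a law satisfying (B) (Robins, Rotnitzky and Zhao, 1994).

Their implementation takes $U$ to be the recorded part of the other peptides. Under that reading, (A) adjusts for another peptide only when that peptide happened to be recorded. To let detection depend on the other abundances themselves, we take $U=(Y_{-j},C_{-j})$, keep (A) for every peptide, and drop (B):
$$C_j\perp Y_j\mid (W,Y_{-j},C_{-j}),\qquad j=1,\dots,p. \tag{1}$$
This is no self-censoring. Let $\mathcal M$ be the set of laws satisfying (1) that have finite second moments and positive conditional probabilities for all patterns.

We evaluate the efficiency bound of $\mathcal M$ at laws where (B) is true. The bound therefore measures the cost of not assuming (B).

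### 2.2 The efficiency bound and its threshold

*Notation.* The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. Subscripts by sets denote subvectors and submatrices, and complements are taken in $\{1,\dots,p\}$. The symbol $\odot$ is the entrywise product. Let $\mathcal S_p(K)$ be the set of $p\times p$ covariance matrices with eigenvalues in $[1,K]$, where $K>1$. Write
$$\eta=\frac{1-\delta}{\delta},\qquad \nu_T=\mathbb E[Y_1\mid W,Y_T],\qquad \Delta_A=\sum_{B\subseteq A}(-1)^{|B|}\nu_{B^c}.$$

**Assumption 2.1.**

- (i) *Missingness:* $C_1,\dots,C_p$ are independent Bernoulli$(\delta)$ variables, independent of $(W,Y)$, with $0<\delta<1$.
- (ii) *Support:* $\mathbb E\|Y\|^2<\infty$, and $Y$ given $W$ has an everywhere positive density.
- (iii) *Noise:* $Y=\mathbf B^TW+\epsilon$, where $\epsilon\sim\mathcal N(0,\Sigma)$ is independent of $W$.

Define the pseudo-outcome
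$$\tilde Y=\sum_{T\subseteq S}\delta^{-|T|}(-\eta)^{|S|-|T|}\,\nu_T . \tag{2}$$
Its weights sum to one. For comparison, the oracle version of $\hat\beta_{UW}$ regresses $\nu_{S\setminus\{1\}}+(C_1/\delta)(Y_1-\nu_{S\setminus\{1\}})$ on $W$.

**Theorem 2.2** (Efficient influence function). *Under Assumption 2.1(i)–(ii), the only influence function for $\beta$ in $\mathcal M$ is $\phi=Q^{-1}W(\tilde Y-W^T\beta)$. The efficiency bound is*
$$Q^{-1}\,\mathbb E\Big[WW^T\Big\{(Y_1-W^T\beta)^2+\sum_{A\neq\emptyset}\eta^{|A|}\Delta_A^2\Big\}\Big]\,Q^{-1}. \tag{3}$$
*If $\mathbb E[Y_1\mid W,Y_{-1}]\ne\mathbb E[Y_1\mid W]$ with positive probability, the oracle $\hat\beta_{UW}$ is not regular in $\mathcal M$.*

Thus, whenever augmentation helps, $\hat\beta_{UW}$ has a first-order bias under some local violation of (B). The proof shows that (3) is unchanged if all conditional propensities are required to lie in a small fixed interval around $\delta$.

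Under Assumption 2.1(iii), we have $\tilde Y=W^T\beta+a_\Sigma(C)^T\epsilon$, where
$$a_\Sigma(C)=\sum_{T\subseteq S}\delta^{-|T|}(-\eta)^{|S|-|T|}\,\Sigma_{TT}^{-1}\Sigma_{T1}$$
and each summand is padded with zeros outside $T$. The bound (3) becomes $V(\Sigma,\delta)Q^{-1}$, with
$$V(\Sigma,\delta)=\mathbb E\big[a_\Sigma(C)^T\Sigma\,a_\Sigma(C)\big].$$
With no missing data, the corresponding factor is $\Sigma_{11}$. For the oracle $\hat\beta_{UW}$ it is at most $\Sigma_{11}/\delta$.

**Theorem 2.3** (Exact worst case). *Under Assumption 2.1, let*
$$F(\delta,K)=\sup_{p\ge1}\ \sup_{\Sigma\in\mathcal S_p(K)}\{V(\Sigma,\delta)-\Sigma_{11}\}.$$
*Then*
$$F(\delta,K)=\begin{cases}\dfrac{K(1-\delta)}{\delta}, & \delta\ge 1-1/K,\\[3mm] \dfrac{K\sqrt{1-\delta}}{2\sqrt K-(K+1)\sqrt{1-\delta}}, & \delta_*(K)<\delta<1-1/K,\\[3mm] \infty, & \delta\le\delta_*(K).\end{cases}$$
*For fixed $K$ and $\delta<\delta_*(K)$, we have $\sup_{\Sigma\in\mathcal S_p(K)}V(\Sigma,\delta)=e^{\Theta(p)}$ as $p\to\infty$.*

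In the first regime, the worst case is $\Sigma=KI$, where $\hat\beta_{UW}$ has the same excess variance. Dropping (B) is then free in the worst case. In the second regime, it has a finite cost that diverges at $\delta_*$.

The exponential growth does not require specially chosen eigenvectors.

**Theorem 2.4** (Random covariance). *Under Assumption 2.1, let $\Sigma\in\mathcal S_p(K)$ have deterministic eigenvalues and Haar-distributed eigenvectors, with $\delta$ and $K$ fixed. Suppose $p^{-1}\operatorname{tr}\Sigma^{-k}\to\omega_k$ for $k=1,2$. If*
$$\delta<1-\omega_1^2/\omega_2,$$
*then there is $\kappa>0$ such that $V(\Sigma,\delta)\ge e^{\kappa p}$ with probability tending to one.*

For example, take the factor model $\Sigma=I+(K-1)\Pi$, where $\Pi$ is a uniformly random projection of rank $\lfloor tp\rfloor$. Then $1-\omega_1^2/\omega_2$ tends to $t$ as $K\to\infty$. It equals $\delta_*(K)$ when $t=K/(K+1)$.

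**Remark 2.5.** Theorem 2.2 and its proof extend to conditionally independent indicators with propensities $\delta_j(W)$ bounded away from zero and one. One replaces $\eta^{|A|}$ in (3) by $\prod_{j\in A}\{1/\delta_j(W)-1\}$. The resulting bound decreases in each propensity. Our upper bounds on it therefore hold when all $\delta_j(W)\ge\delta$, and our lower bounds hold when all $\delta_j(W)\le\delta$.

**Remark 2.6.** Some assumption beyond the covariance is necessary. For $p\ge3$, multiply the standard normal density by $1+\frac12\prod_j\operatorname{sign}(y_j)$. The covariance remains $I$, but $\Delta_A^2=1/(2\pi)$ whenever $1\in A$ and $|A|\ge2$. The sum in (3) is then at least $\eta(\delta^{1-p}-1)/(2\pi)$.

## 3 Finite-sample estimation and testing for peptides

An efficiency bound concerns $n\to\infty$ with $p$ fixed. A large bound might reflect only rare patterns or extreme selection effects. We now show that the same threshold holds in finite samples with bounded selection effects.

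We use a conditional Gaussian family of the kind simulated by Malinsky et al. (2022). Put $\Omega=\Sigma^{-1}$. Call a function $m:\{0,1\}^p\to\mathbb R^p$ *admissible* if $(\Omega m(c))_j$ does not depend on $c_j$, for every $j$.

Fix $\delta$ and the law of $W$, both treated as known. Let $\mathcal P(\Sigma,R)$ consist of the laws under which:

- the $C_j$ are independent Bernoulli$(\delta)$ variables, independent of $W$;
- $Y\mid W,C\sim\mathcal N(m(W,C),\Sigma)$, and $\mathbb E[Y\mid W]$ is linear in $W$;
- each $m(w,\cdot)$ is admissible, and $\|m(w,c)\|\le R$ for all $w,c$.

One may regard $Y$ as centered at a pilot fit. Then $R$ bounds the pilot error and the selection effect together.

Let $m^1$ and $m^0$ be the values of $m$ at $c_j=1$ and $c_j=0$. Bayes' rule gives
$$\operatorname{logit}\mathbb P(C_j=1\mid W,Y,C_{-j})=\operatorname{logit}\delta+(m^1-m^0)^T\Omega\Big(Y-\frac{m^1+m^0}{2}\Big). \tag{4}$$
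Admissibility makes the coefficient of $Y_j$ zero, so (1) holds. For $\Sigma\in\mathcal S_p(K)$, the whole coefficient vector has norm at most $2R$.

**Theorem 3.1** (Double robustness above the threshold). *Let $\delta>\delta_*(K)$ and $\Sigma\in\mathcal S_p(K)$. For a fixed working covariance $\tilde\Sigma\in\mathcal S_p(K)$, define*
$$\hat\beta=Q^{-1}\frac1n\sum_{i=1}^n W^{(i)}\,a_{\tilde\Sigma}(C^{(i)})^TY^{(i)},$$
*where $i$ indexes samples. This estimator uses only observed entries. For every law in $\mathcal P(\Sigma,R)$,*
$$\mathbb E\|Q(\hat\beta-\beta)\|^2\le\{K+F(\delta,K)\}\Big\{\frac{K+R^2}{n}+\|\tilde\Sigma-\Sigma\|^2\,\mathbb E\big\|m-\mathbb E[m\mid W]\big\|^2\Big\}.$$

The bias is a product of the error in the imputation model and the departure from (B). It vanishes if either is zero. None of the constants depends on $p$.

**Theorem 3.2** (Impossibility below the threshold). *Let $\delta<\delta_*(K)$. There are constants $\kappa_0\in(0,1]$ and $\kappa_1<\infty$, depending only on $(\delta,K)$, such that the following hold for all $n\ge2$ and $R\in(0,1]$. Let $P_0$ denote the law with $m=0$.*

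*(a) If $p\ge n^{\kappa_1}$, there is $\Sigma\in\mathcal S_p(K)$ with this property. For every $b\in\mathbb R^q$ with $\|b\|\le\kappa_0R$, some $P_b\in\mathcal P(\Sigma,R)$ has $\beta=b$, and the laws of $n$ observations under $P_b$ and $P_0$ are within total variation distance $1/n$.*

*(b) If the condition $\|m\|\le R$ is relaxed to $\mathbb E\|m\|^2\le R^2$, the same conclusion holds whenever $p\ge\kappa_1\log n$.*

A level-$\alpha$ test of $\beta=0$ therefore has power at most $\alpha+1/n$ against an effect of size $\kappa_0R$. Every estimator errs by at least $\kappa_0R/2$, with probability at least $1/4$, under one of the two laws. Both statements allow the procedure to know $\Sigma$.

Now fix any $R\in(0,1]$, however small, and consider the minimax mean squared error over $\mathcal P(\Sigma,R)$, maximized over $p$ and $\Sigma\in\mathcal S_p(K)$. By Theorems 3.1 and 3.2, it is $O(1/n)$ for $\delta>\delta_*(K)$ and bounded away from zero for $\delta<\delta_*(K)$.

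## 4 Discussion

For Gaussian peptides, the observation rate and the condition number determine whether the propensity assumption of Moon et al. (2024) can be removed uniformly in the dimension. Their observation-rate cutoffs of $0.5$, $0.7$ and $0.9$ correspond to critical condition numbers of about $5.8$, $11.2$ and $38$. Beyond these values there are covariances for which no self-censoring alone cannot support useful inference, even though it identifies the parameter. Correlation among peptides thus supplies the gain from imputation and also limits how robust the inference can be made.

The results have several limits.

- The laws in Theorem 3.2 use interactions of growing order among the indicators. The lower bounds need not hold in models that restrict such interactions.
- The propensities (4) have bounded coefficients but Gaussian arguments, so they are not bounded away from zero. Theorems 2.2–2.4 do hold under strict overlap.
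- Theorem 3.1 takes a working covariance as input, and (2) has exponentially many terms. We do not address covariance estimation or computation.
- The finite-sample rate at $\delta=\delta_*$ is left open.

## References

Baraniuk, R., Davenport, M., DeVore, R. and Wakin, M. (2008). A simple proof of the restricted isometry property for random matrices. *Constr. Approx.* 28.

Berrett, T. B. (2024). Efficient estimation with incomplete data via generalised ANOVA decompositions. arXiv:2409.05729.

Eaton, M. L. (1976). A maximization problem and its application to canonical correlation. *J. Multivariate Anal.* 6.

Ma, T., Verchand, K. A., Berrett, T. B., Wang, T. and Samworth, R. J. (2024). Estimation beyond Missing (Completely) at Random. arXiv:2410.10704.

Malinsky, D., Shpitser, I. and Tchetgen Tchetgen, E. J. (2022). Semiparametric inference for nonmonotone missing-not-at-random data: the no self-censoring model. *J. Amer. Statist. Assoc.* 117.

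Moon, H., Du, J.-H., Lei, J. and Roeder, K. (2024). Augmented doubly robust post-imputation inference for proteomic data. arXiv:2403.15802.

Polyanskiy, Y., Suresh, A. T. and Wu, Y. (2017). Sample complexity of population recovery. *COLT*.

Robins, J. M. and Ritov, Y. (1997). Toward a curse of dimensionality appropriate (CODA) asymptotic theory for semi-parametric models. *Stat. Med.* 16.

Robins, J. M., Rotnitzky, A. and Zhao, L. P. (1994). Estimation of regression coefficients when some regressors are not always observed. *J. Amer. Statist. Assoc.* 89.

Sadinle, M. and Reiter, J. P. (2017). Itemwise conditionally independent nonresponse modelling for incomplete multivariate data. *Biometrika* 104.

Shpitser, I. (2016). Consistent estimation of functions of data missing non-monotonically and not at random. *NeurIPS*.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

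Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Xu, Q., Testa, L., Lei, J. and Roeder, K. (2025). Towards efficient inference under nonmonotone missingness with general imputation. arXiv:2509.24158.

## Appendix A: Proof

Put $\xi_j=C_j/\delta-1$ and $\xi_A=\prod_{j\in A}\xi_j$. Thus $\xi_j=\eta$ if $C_j=1$, and $\xi_j=-1$ otherwise. Every function of $C$ has a unique expansion $f=\sum_A\xi_Af^A$, whose coefficients may depend on other variables. Averaging over independent Bernoulli$(\delta)$ indicators gives
$$\mathbb E_C[f\tilde f]=\sum_A\eta^{|A|}f^A\tilde f^A. \tag{5}$$
In this notation, $m$ is admissible exactly when $(\Omega m^A)_A=0$ for every $A$.

### A.1 Proof of Theorem 2.2

**Part 1: expansion of the pseudo-outcome.** Formula (2) can be written as
$$\tilde Y=\sum_B\nu_{B^c}\prod_{j\in B}(-\xi_j)\prod_{j\notin B}(1+\xi_j)=\sum_A\xi_A\Delta_A .$$
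Here $\Delta_\emptyset=Y_1$. For $A\ne\emptyset$, the tower property gives
$$\mathbb E[\Delta_A\mid W,Y_{A^c}]=\nu_{A^c}\sum_{B\subseteq A}(-1)^{|B|}=0. \tag{6}$$

**Part 2: scores.** Let $P$ be the law in Assumption 2.1. We use paths in $\mathcal M$ through $P$ that are differentiable in quadratic mean, with positive densities $L_t$ relative to $P$ and locally bounded second moments. The score $\psi$ of such a path is the limit in probability of $t^{-1}\log L_t$.

By (1), the difference of $\log L_t$ between $c_j=1$ and $c_j=0$ does not depend on $y_j$. The same is then true of the corresponding difference of $\psi$, which is
$$\delta^{-1}\sum_{A\ni j}\xi_{A\setminus\{j\}}\psi^A .$$
So $\psi^A$ is free of $y_j$ for each $j\in A$. By positivity of the density and Fubini's theorem, $\psi^A$ is almost surely a function of $(W,Y_{A^c})$.

Conversely, any bounded mean-zero $\psi$ with this property is the score of the path $L_t\propto e^{t\psi}$. That path satisfies (1), and its conditional propensities converge uniformly to $\delta$.

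**Part 3: $\phi$ is an influence function.** By (5) and (6),
$$\mathbb E[\phi\psi]=Q^{-1}\mathbb E[W(Y_1-W^T\beta)\psi^\emptyset]=Q^{-1}\mathbb E[W(Y_1-W^T\beta)\psi].$$
The right side is the derivative of $\beta$ along the path. Since $\phi$ is a function of $O$, the left side is its inner product with the observed-data score $\mathbb E[\psi\mid O]$.

**Part 4: uniqueness.** Let $f(O)$ be square integrable, have mean zero, and be orthogonal to all the bounded scores of Part 2. By (5),
$$\mathbb E[f^A\mid W,Y_{A^c}]=0\quad\text{for every }A.$$
Because $f$ uses only observed entries,
$$\mathbb E[f\mid W,Y,C_B=0]=\sum_{A\subseteq B}(-1)^{|A|}f^A$$
is a function of $(W,Y_{B^c})$.

Suppose $f^A=0$ for all $A\subsetneq B$. Then $f^B$ is a function of $(W,Y_{B^c})$ whose conditional mean given these variables is zero. Hence $f^B=0$. Induction on $|B|$ gives $f=0$.

Thus $\phi$ is the only influence function, and its covariance is the efficiency bound (van der Vaart, 1998, Chapter 25). Formula (3) follows from (5).

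**Part 5: irregularity.** Under the last hypothesis, choose a minimal $T\subseteq\{2,\dots,p\}$ for which $\nu_T$ is not almost surely equal to $\nu_\emptyset$. On the event $S=T$,
$$\tilde Y=\nu_\emptyset+\delta^{-|T|}(\nu_T-\nu_\emptyset),$$
whereas the pseudo-outcome of $\hat\beta_{UW}$ equals $\nu_T$. The two pseudo-outcomes therefore differ.

We take the hypothesis, and the choice of $T$, to refer to the event $W\ne0$, since samples with $W=0$ enter neither regression. This is automatic when $W$ contains an intercept; without one, it is a restriction on the last claim of the theorem. The influence function of $\hat\beta_{UW}$ then differs from $\phi$, so this asymptotically linear estimator is not regular. ∎

### A.2 Proofs of Theorems 2.3 and 2.4

**Part 1: a recursion.** Expand $a_\Sigma(C)=\sum_A\xi_Aa^A$. Then $a^\emptyset=e_1$, and $\Delta_A=(a^A)^T\epsilon$ for $A\ne\emptyset$. The coefficients satisfy
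$$a_j^{A\cup\{j\}}=a_j^A\quad(j\notin A),\qquad\qquad(\Sigma a^A)_{A^c}=0\quad(A\neq\emptyset). \tag{7}$$
The first identity holds because the $j$th entry of $a_\Sigma(C)$ vanishes at $\xi_j=-1$. The second follows from (6).

For $A\ne\emptyset$, define
$$G_A=\Omega_{AA}^{-1},\qquad H_A=\Omega_{A^cA}G_A .$$
Since $a^A=\Omega(\Sigma a^A)$, the second identity in (7) gives
$$a^A_{A^c}=H_Aa^A_A,\qquad (a^A)^T\Sigma a^A=(a^A_A)^TG_Aa^A_A. \tag{8}$$
Block multiplication also gives
$$H_A^TH_A=G_A(\Omega^2)_{AA}G_A-I. \tag{9}$$

Set
$$I_\ell=\sum_{|A|=\ell}\|a_A^A\|^2,\qquad X_\ell=\sum_{|A|=\ell}\|a^A_{A^c}\|^2,\qquad N_\ell=\sum_{|A|=\ell}(a^A)^T\Sigma a^A .$$
The first identity in (7), together with (5), yields
$$I_\ell=X_{\ell-1},\qquad X_0=1,\qquad V-\Sigma_{11}=\sum_{\ell=1}^p\eta^\ell N_\ell. \tag{10}$$

**Part 2: upper bounds.** The eigenvalues of $\Omega$ lie in $[1/K,1]$. Hence those of $G_A$ lie in $[1,K]$, and
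$$\Omega^2\preceq(1+1/K)\Omega-I/K.$$
By (9),
$$H_A^TH_A\preceq g(G_A),\qquad g(r)=\frac{(r-1)(K-r)}{K}. \tag{11}$$
The maximum of $g$ is $\bar\gamma=(K-1)^2/(4K)$. The condition $\eta\bar\gamma<1$ is equivalent to $\delta>\delta_*$.

Suppose this condition holds, and put
$$x=\max_{1\le r\le K}\frac{\eta r}{1-\eta g(r)}. \tag{12}$$
Then $\eta\{r+xg(r)\}\le x$ on $[1,K]$. Apply this to the eigenvalues of $G_A$, use (8) and (11), and sum over $|A|=\ell$. This gives $\eta(N_\ell+xX_\ell)\le xI_\ell$. By (10),
$$\eta^\ell N_\ell\le x\big(\eta^{\ell-1}X_{\ell-1}-\eta^\ell X_\ell\big).$$
The sum over $\ell$ telescopes, so $V-\Sigma_{11}\le x$.

To evaluate $x$, note that
$$\frac{1-\eta g(r)}{\eta r}=\frac1{(1-\delta)r}+\frac rK-\frac{K+1}{K}.$$
On $[1,K]$ this is minimized at $r=\min\{K,\sqrt{K/(1-\delta)}\}$. Substitution gives the two finite expressions in Theorem 2.3.

For arbitrary $\delta$, we have $X_\ell\le\bar\gamma I_\ell$ and $N_\ell\le KI_\ell$. Therefore
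$$V\le K+\eta K\sum_{\ell=0}^{p-1}(\eta\bar\gamma)^\ell=e^{O(p)}.$$

**Part 3: random rotations.** The following lemma uses the standard net argument for restricted isometries (Baraniuk et al., 2008).

**Lemma A.1.** *Let $\Sigma$ be drawn as in Theorem 2.4. Fix $r<1/\omega_1$ and $\gamma<\omega_2/\omega_1^2-1$. There is $\tau>0$ such that, with probability tending to one,*
$$G_A\succeq rI\quad\text{and}\quad H_A^TH_A\succeq\gamma I\qquad\text{for all }1\le|A|\le\tau p .$$

*Proof.* Write $\Omega=\Theta\Lambda\Theta^T$, with $\Theta$ Haar distributed. For a fixed unit vector $z$, the vector $\Theta^Tz$ is uniform on the sphere. The map $u\mapsto u^T\Lambda^ku$ is 2-Lipschitz there. Concentration on the sphere (Vershynin, 2018, Theorem 5.1.4) gives
$$\mathbb P\big(|z^T\Omega^kz-p^{-1}\operatorname{tr}\Lambda^k|>\varepsilon\big)\le2e^{-\kappa' p\varepsilon^2},\qquad k=1,2,$$
with an absolute constant $\kappa'>0$.

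Let $s=\lfloor\tau p\rfloor$. For each support of size $s$, take a $1/4$-net of its unit sphere with at most $9^s$ points. The norm of a symmetric matrix is at most twice its largest absolute quadratic form on such a net. There are at most $(9ep/s)^s$ points in total.

For $\tau$ small in terms of $\varepsilon$, a union bound shows that, with probability tending to one,
$$\|(\Omega^k)_{AA}-\omega_kI\|\le3\varepsilon\qquad(1\le |A|\le s,\ k=1,2).$$
Taking $\varepsilon$ small and using (9) proves the lemma. ∎

**Part 4: lower bounds.** Take $r,\gamma>0$ in the lemma. On its event, (8) gives $X_\ell\ge\gamma I_\ell$ and $N_\ell\ge rI_\ell$ for $1\le\ell\le\tau p$. By (10),
$$V-\Sigma_{11}\ge\eta r\sum_{\ell=0}^{\lfloor\tau p\rfloor-1}(\eta\gamma)^\ell. \tag{13}$$
The hypothesis of Theorem 2.4 is equivalent to $\eta(\omega_2/\omega_1^2-1)>1$. We may then choose $\eta\gamma>1$, which proves that theorem.

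For Theorem 2.3, fix $r_0\in(1,K)$. Give $\Omega$ only the eigenvalues $1$ and $1/K$, in proportions for which $\omega_1=1/r_0$. Then
$$\omega_2=(1+1/K)\omega_1-1/K,\qquad \omega_2/\omega_1^2-1=g(r_0).$$
In (13), let $p\to\infty$, and then let $r\uparrow r_0$ and $\gamma\uparrow g(r_0)$. We obtain
$$F(\delta,K)\ge\eta r_0\sum_{\ell\ge0}\{\eta g(r_0)\}^\ell .$$
If $\delta>\delta_*$, the supremum over $r_0$ equals (12). If $\delta\le\delta_*$, the series diverges at $r_0=(K+1)/2$. If $\delta<\delta_*$, that same choice makes (13) exponential in $p$. ∎

### A.3 Proof of Theorem 3.1

Write $\tilde a=a_{\tilde\Sigma}(C)$ and $F=F(\delta,K)$. Since $\tilde\Sigma\succeq I$, Theorem 2.3 gives
$$\mathbb E\|\tilde a\|^2\le V(\tilde\Sigma,\delta)\le K+F.$$
Also,
$$\mathbb E[(\tilde a^TY)^2\mid W,C]=\tilde a^T\Sigma\tilde a+(\tilde a^Tm)^2\le(K+R^2)\|\tilde a\|^2 .$$
As $\|W\|\le1$, the total variance of $Q\hat\beta$ is at most $(K+F)(K+R^2)/n$.

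For the bias, put $h=\Omega m$. Admissibility gives $h^A_A=0$. By (7), $\tilde\Sigma\tilde a^A$ is supported on $A$ when $A\ne\emptyset$. Hence $(\tilde a^A)^T\tilde\Sigma h^A=0$ for these $A$. Using (5) and $\tilde a^\emptyset=e_1$,
$$\mathbb E[\tilde a^TY\mid W]-\mathbb E[Y_1\mid W]=\sum_{A\ne\emptyset}\eta^{|A|}(\tilde a^A)^T(\Sigma-\tilde\Sigma)h^A .$$
By Cauchy–Schwarz, (5) and $\|\Omega\|\le1$, the square of this expression is at most
$$(K+F)\,\|\Sigma-\tilde\Sigma\|^2\,\mathbb E\big[\|m-\mathbb E[m\mid W]\|^2\,\big|\,W\big].$$
Averaging over $W$ bounds the squared bias of $Q\hat\beta$. Adding the variance completes the proof. ∎

### A.4 Proof of Theorem 3.2

We construct an admissible mean shift that lies almost entirely on the missing entries.

**Part 1: reduction.** Suppose $\Sigma\in\mathcal S_p(K)$, and $m(c)$ is admissible with
$$\mathbb E\,m_1(C)=1,\qquad\mathbb E\|C\odot m(C)\|^2\le n^{-3}. \tag{14}$$
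For $\|b\|\le1$, let $P_b$ have mean function $(b^Tw)m(c)$. Then $\mathbb E[Y\mid W]$ is linear and $\beta=b$. The Kullback–Leibler divergence from $P_0$ for one observation is
$$\tfrac12\,\mathbb E\big[(b^TW)^2\,m_S^T\Sigma_{SS}^{-1}m_S\big]\le\tfrac12n^{-3}.$$
Pinsker's inequality bounds the total variation distance for $n$ observations by $1/n$.

It therefore suffices to achieve (14) with $\sup_c\|m(c)\|$ bounded for (a), or with $\mathbb E\|m\|^2$ bounded for (b). These bounds must depend only on $(\delta,K)$.

**Part 2: a shift bounded in mean square.** Choose $K'\in(1,K)$ with $\delta<\delta_*(K')$. Then choose $\gamma<(K'-1)^2/(4K')$ with $\lambda:=\eta\gamma>1$.

Apply Lemma A.1 to the two-eigenvalue model with $r_0=(K'+1)/2$. For all large $d$, there is $\Sigma_0\in\mathcal S_d(K')$ such that
$$H_A^TH_A\succeq\gamma I\qquad\text{for }1\le|A|\le s:=\lfloor\tau d\rfloor .$$
Here $H_A$ is formed from $\Omega_0=\Sigma_0^{-1}$.

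Define $u(c)=\sum_{|A|\le s}\xi_Au^A$ recursively. Start with $u^\emptyset=e_1$, and for $1\le|A|\le s$ set
$$u_j^A=-\eta^{-1}u_j^{A\setminus\{j\}}\quad(j\in A),\qquad u^A_{A^c}=-H_A(H_A^TH_A)^{-1}u_A^A. \tag{15}$$
Then $\mathbb Eu=e_1$. The function $u$ is admissible, because
$$(\Omega_0u^A)_A=(\Omega_0)_{AA}\big(u^A_A+H_A^Tu^A_{A^c}\big)=0.$$

Define $I'_\ell$ and $X'_\ell$ as in Appendix A.2, with $u$ in place of $a$. By (15),
$$I'_\ell=\eta^{-2}X'_{\ell-1},\qquad X'_\ell\le I'_\ell/\gamma,\qquad X_0'=1.$$
Induction gives $\eta^\ell X'_\ell\le\lambda^{-\ell}$ and $\eta^\ell I'_\ell\le\gamma\lambda^{-\ell}$. By (5),
$$\mathbb E\|u\|^2\le M:=1+\frac{1+\gamma}{\lambda-1}. \tag{16}$$

When $C_j=1$, we have $\xi_j=\eta$. The first rule in (15) then cancels every level but the last:
$$u_j(C)=\sum_{A\not\ni j,\ |A|=s}\xi_Au_j^A .$$
Consequently,
$$\mathbb E\|C\odot u\|^2=\delta\eta^sX'_s\le\lambda^{-s}. \tag{17}$$
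Taking $d=p\ge\kappa_1\log n$, $\Sigma=\Sigma_0$ and $m=u$ proves (b).

**Part 3: averaging independent blocks.** For (a), take a new target peptide, numbered 1, and $N$ blocks of $d$ further peptides. Let $\theta=\sqrt{K/K'}$, and let $v=N^{-1/2}(e_1,\dots,e_1)\in\mathbb R^{Nd}$. Set
$$\Sigma=\theta\,L\operatorname{diag}(1,\Sigma_0,\dots,\Sigma_0)L^T,\qquad L=\begin{pmatrix}1&\rho v^T\\0&I\end{pmatrix}.$$
The singular values of $L$ lie in $[1-\rho,1+\rho]$, and $1<\theta<\theta K'<K$. Thus $\Sigma\in\mathcal S_{1+Nd}(K)$ for some $\rho\in(0,1)$ depending only on $K$ and $K'$.

Let $c^{[k]}$ be the indicators in block $k$, and put $\zeta=\{\rho(1-\delta)\}^{-1}$. Define
$$z(c)=N^{-1/2}\big(u(c^{[1]}),\dots,u(c^{[N]})\big),\qquad m^*(c)=\zeta(1-c_1)\begin{pmatrix}\rho v^Tz\\ z\end{pmatrix}.$$
Direct multiplication gives
$$h:=\Omega m^*=\frac{\zeta(1-c_1)}{\theta}\begin{pmatrix}0\\ \operatorname{diag}(\Omega_0,\dots,\Omega_0)\,z\end{pmatrix}.$$
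So $m^*$ is admissible. Since $\mathbb Ez=v$ and $c_1m_1^*=0$, we obtain from (17)
$$\mathbb Em_1^*=1,\qquad\mathbb E\|C\odot m^*\|^2\le\zeta^2\lambda^{-s},\qquad\|h\|^2\le\zeta^2Z, \tag{18}$$
where $Z=N^{-1}\sum_k\|u(c^{[k]})\|^2$.

Every block pattern has probability at least $\min(\delta,1-\delta)^d$. By (16),
$$\sup_c\|u(c)\|^2\le J:=M\min(\delta,1-\delta)^{-d}.$$
Choose $N=\lceil J\lambda^s\rceil$. Changing one indicator then changes $Z$ by at most $J/N\le M$.

Moreover, $\mathbb EZ\le M$ and $\operatorname{Var}Z\le JM/N$. On the event $Z>2M$, we have $Z\le2(Z-\mathbb EZ)^2/M$. Hence
$$\mathbb E[Z\,1\{Z>2M\}]\le2\lambda^{-s}. \tag{19}$$

**Part 4: truncation that preserves no self-censoring.** Let $c^{j\to1}$ be $c$ with its $j$th entry set to one. Define
$$\bar h_j(c)=h_j(c)\,1\{Z(c^{j\to1})\le3M\},\qquad\bar m=\Sigma\bar h .$$
Neither factor in $\bar h_j$ depends on $c_j$, so $\bar m$ is admissible.

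If $Z\le2M$, then $\bar h=h$. If $Z>4M$, then $\bar h=0$. By (18) and (19),
$$\sup_c\|\bar m(c)\|\le2K\zeta\sqrt M,\qquad\mathbb E\|\bar m-m^*\|^2\le2K^2\zeta^2\lambda^{-s}.$$
It follows that $\mathbb E\|C\odot\bar m\|^2\le6K^2\zeta^2\lambda^{-s}$.

Choose $d=O(\log n)$ large enough that $24K^2\zeta^2\lambda^{-s}\le n^{-3}$. Then $\mathbb E\bar m_1\ge1/2$. The function $m=\bar m/\mathbb E\bar m_1$ satisfies (14), and
$$\sup_c\|m(c)\|\le4K\zeta\sqrt M .$$
This bound depends only on $(\delta,K)$.

Finally, $N=e^{O(d)}$, so $1+Nd\le n^{\kappa_1}$ for a suitable $\kappa_1$. For larger $p$, append independent standard normal peptides. This proves (a), with $\kappa_0=(4K\zeta\sqrt M)^{-1}$. By (16), the same $\kappa_0$ serves for (b). ∎
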